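# Private Clustering in High Dimensions with One Histogram per Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Dick, Liang, Mou and Zhang (2017) gave a polynomial-time, $\epsilon$-differentially private algorithm for $k$-means in $\mathbb R^d$ with loss $O(\log^3 n)\,\mathsf{OPT}+\mathsf{poly}(\log n,d,k,1/\epsilon)$. We give a short proof of a stronger bound, $O(\log^2 n)\,\mathsf{OPT}+\tilde O(kd/\epsilon)$. At each of $O(\log n)$ distance scales, the algorithm hashes the remaining points and removes the $k$ buckets with the largest noisy counts. It then clusters the noisy means of the removed buckets. The only privacy mechanism is Laplace noise, and the geometric analysis is a single recurrence. The same proof covers $k$-median and, with one change, sparse data.

## 1. Introduction

A clustering of personal records can reveal the records it was computed from. Differential privacy (Dwork et al., 2006) prevents this by limiting the influence of any one record on the output. Given a dataset $X$ of $n$ points in a ball of radius $\Lambda$ in $\mathbb R^d$, the task is to release, privately, a set $Z$ of $k$ centers with small loss

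$$\mathcal L_X(Z)=\sum_{x\in X}\operatorname{dist}(x,Z)^q .$$

Here $q=2$ for $k$-means and $q=1$ for $k$-median. Guarantees take the form $\alpha\cdot\mathsf{OPT}+\beta$, where $\mathsf{OPT}$ is the least possible loss.

The main theorem of Balcan et al. (2017) says that $\alpha=O(\log^3n)$ and $\beta=\mathsf{poly}(\log n,d,k,1/\epsilon)\Lambda^2$ are achievable for $k$-means in polynomial time. Their proof projects the data to low dimension, builds candidate centers from many shifted grid trees, runs a private local search, and lifts the result back. Later proofs make $\alpha$ constant, but they too need either a private local search or a private optimization between a projection and a lifting step (Table 1). We show that the original theorem needs neither.

*Table 1. Polynomial-time private $k$-means, for $\Lambda=1$ and constant $\epsilon$.*

| Reference | Privacy | $\alpha$ | $\beta$ | Private part of the algorithm |
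|---|---|---|---|---|
| Balcan et al. (2017) | pure | $O(\log^3n)$ | $\mathsf{poly}(k,d,\log n)$ | projection, grid trees, private local search, lifting |
| Kaplan & Stemmer (2018) | approx. | $O(1)$ | $\tilde O(k^{1.01}d^{0.51}+k^{1.5})$ | iterated hashing of subsamples, private local search |
| Ghazi et al. (2020) | pure | $O(1)$ | $\tilde O(kd+k^{O(1)})$ | projection, lattice covers, sparse selection, lifting |
| Chaturvedi et al. (2020) | approx. | $O(1)$ | $\tilde O(k\sqrt d)$ | projection, private greedy cover, lifting |
| Andersson et al. (2027) | pure | $O(1)$ | $\tilde O(kd)$ | projection, private covers, subsampling, lifting |
| This paper | pure | $O(\log^2n)$ | $\tilde O(kd)$ | noisy histograms, noisy means |

### 1.1. Our Contributions

Let $\delta$ be the failure probability and $\ell=\log(n/\delta)$.

- We give a polynomial-time $\epsilon$-differentially private algorithm with loss
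$$O(\log^q n)\,\mathsf{OPT}+O\big(k(d+\ell)\,\ell^2\Lambda^q/\epsilon\big)$$
(Corollary 1). This proves the main theorem of Balcan et al. and lowers their factors $\log^3n$ and $\log^{3/2}n$ to $\log^2n$ and $\log n$. The proof occupies Sections 4 and 5.
- For $s$-sparse data, the additive term becomes logarithmic in $d$ (Corollary 2).
- The explicit additive term printed in Corollary 1 of Balcan et al., $(k^2/\epsilon+d/\epsilon^2)\ell^5\Lambda^2$, cannot hold for all parameters: it contradicts a known $\Omega(kd/\epsilon)$ lower bound. For $\epsilon\le1$, our result implies their bound with $d$ corrected to $kd$. Section 6.2 proves the lower bound. It also gives a variant of our algorithm that attains the printed term whenever any private algorithm does.

### 1.2. Our Techniques

**Private partition.** We cut the ball into $O(k\log n)$ cells, working from fine scales to coarse ones. At scale $w$ we hash to $O(\log n)$ bits, so there are few enough buckets to add noise to every count. Data points in one bucket are within $w$ of each other. A point much closer than $w/\log n$ to an optimal center usually shares that center's bucket. Since buckets are disjoint, the $k$ heaviest hold at least as many points as those of the $k$ optimal centers. Removing them therefore shrinks the remaining data by a factor of 8, apart from noise and from points that $\mathsf{OPT}$ pays for. The price of a point grows by a factor of at most 4 per scale, so the costs form a geometric series.

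**From partition to clustering.** Each cell is replaced by its noisy mean, repeated according to its noisy size. This costs $O(d/\epsilon)$ per cell. The resulting dataset is already private, so an ordinary clustering algorithm finishes the job.

## 2. Related Work

Two lines of work are closest to this one. Nissim & Stemmer (2018) and Kaplan & Stemmer (2018) find heavy buckets of a locality-sensitive hash with a noisy histogram, and average them to obtain candidate centers. Jones et al. (2021), Chaturvedi et al. (2020) and Ghazi et al. (2020) cover the data greedily with balls of growing radius, deleting covered points as they go. Our summation over scales is of the same kind as Lemma 4.5 of Jones et al. What we add is the observation that disjoint hash buckets can take the place of overlapping balls. The covering problem at each scale is then solved by sorting one histogram, in the original dimension, and privacy follows from basic composition.

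Dupré la Tour et al. (2024) simplify and unify private clustering by another route, based on dimension reduction, nets and the Mettu–Plaxton algorithm. Andersson et al. (2027) extend the covering approach to dynamic streams. Both obtain constant $\alpha$, which we do not.

Our hash is the one-bit quantizer of Boufounos (2012), which is the hash of Datar et al. (2004) taken modulo 2. Clustering weighted representatives is a standard device (Guha et al., 2003). Chang & Kamath (2021) apply it to noisy means of hash buckets in a practical algorithm.

## 3. Preliminaries

**Notation.** Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm. We rescale to $\Lambda=1$ and write $\mathcal B$ for the unit ball. Fix optimal centers $Z^*$. They may be taken in $\mathcal B$, since projecting onto $\mathcal B$ does not increase the loss. For $q\in\{1,2\}$ and $a,b\ge0$,

$$(a+b)^q\le 2a^q+2b^q. \tag{1}$$

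For $Q\subseteq\mathcal B$, let $m_Q=|X\cap Q|$, and let $\mu_Q$ be the mean of $X\cap Q$ (zero if $m_Q=0$). The *cost* of a partition $\mathcal P$ of $\mathcal B$ is

$$D(\mathcal P)=\sum_{Q\in\mathcal P}\ \sum_{x\in X\cap Q}\|x-\mu_Q\|^q .$$

$\mathsf{Lap}(b)$ is the distribution with density $e^{-|x|/b}/(2b)$.

**Problem setup.** The dataset $X$ is a multiset in $\mathcal B$, and $n\ge2$ is a public bound on its size. Privacy does not depend on this bound being correct. We take $k\le n$, $0<\delta<1$ and $0<\epsilon\le n$; the last condition serves only to absorb $1/n$ into $1/\epsilon$. Like Balcan et al., we assume exact real arithmetic and sampling.

**Definition 1.** An algorithm $\mathcal M$ is *$\epsilon$-differentially private* ($\epsilon$-DP) if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]$ for every event $E$, whenever $X'$ is obtained from $X$ by adding or removing a point.

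We use two basic facts (Dwork & Roth, 2014, Chapters 2–3).

- *Laplace mechanism.* If adding a point changes a vector by at most $c$ in $\ell_1$ norm, then releasing it with independent $\mathsf{Lap}(c/\epsilon)$ noise in each entry is $\epsilon$-DP.
- *Composition.* The parameters $\epsilon$ of successive, adaptively chosen releases add up. Computing on released values costs nothing further.

We also use the classical non-private approximation algorithm (Arya et al., 2004; Kanungo et al., 2004). Its short proof is recalled in the Appendix.

**Lemma 1.** *There is a constant $\rho$ with the following property. Given a multiset $Y$ in $\mathcal B$, one can find in time $\mathsf{poly}(|Y|,k,d,\log n)$ a set $Z\subseteq\mathcal B$ of $k$ centers such that $\mathcal L_Y(Z)\le\rho\,\mathcal L_Y(Z')+1/n$ for every set $Z'$ of $k$ centers.*

## 4. Private Partition

This section builds a private partition of $\mathcal B$ with few cells and low cost. Throughout,

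$$T=\lceil2\log n\rceil,\qquad p=6T,\qquad w_t=2^{\,t-T}.$$

### 4.1. Hashing Routine

A *hash of width $w$* is the random map $h:\mathbb R^d\to\{0,1\}^p$ whose $i$-th bit is

$$\big\lfloor\langle g_i,x\rangle/w+u_i\big\rfloor \bmod 2 ,$$

where the $g_i\sim\mathcal N(0,I_d)$ and $u_i\sim\mathcal U([0,1])$ are all independent.

**Lemma 2.** *For all $x,y\in\mathbb R^d$:*

*(a) $\Pr[h(x)\ne h(y)]\le p\|x-y\|/w$.*

*(b) If $\|x-y\|\ge w$, then $\Pr[h(x)=h(y)]\le0.7^p$.*

*Proof.* Consider bit $i$. The variable $\theta=\langle g_i,x-y\rangle/w$ is a centered Gaussian with standard deviation $\sigma=\|x-y\|/w$. Given $g_i$, the two floors differ by $\lfloor\theta\rfloor+1$ with probability $\theta-\lfloor\theta\rfloor$, and by $\lfloor\theta\rfloor$ otherwise. So the two bits differ with probability $\mathbb E\operatorname{dist}(\theta,2\mathbb Z)$. This is at most $\mathbb E|\theta|\le\sigma$, and a union bound gives (a).

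The function $(1-\cos\pi\theta)/\pi$ is 1-Lipschitz and vanishes on $2\mathbb Z$. Hence, for $\sigma\ge1$,

$$\mathbb E\operatorname{dist}(\theta,2\mathbb Z)\ \ge\ \frac{1-\mathbb E\cos\pi\theta}{\pi}=\frac{1-e^{-\pi^2\sigma^2/2}}{\pi}>0.3 .$$

Independence of the bits gives (b). ∎

### 4.2. Private Construction of the Partition

> **Algorithm 1** `partition`$(X,\epsilon)$
>
> Set $U_1=\mathcal B$. For $t=1,\dots,T$:
>
> 1. Draw a fresh hash $h_t$ of width $w_t$. It splits $U_t$ into $2^p$ *buckets* $\{x\in U_t:h_t(x)=v\}$, some possibly empty.
> 2. For every bucket $Q$, compute $m_Q+\mathsf{Lap}(T/\epsilon)$.
> 3. Declare the $k$ buckets with the largest noisy counts to be cells. Let $U_{t+1}$ be the rest of $U_t$.
>
> Output the partition $\mathcal P$ made of these $kT$ cells and the final cell $U_{T+1}$.

The output is represented by the hashes and the selected bit strings. Since $k\le2^p=n^{O(1)}$, the algorithm is well defined and takes polynomial time.

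**Theorem 1.** *Algorithm 1 is $\epsilon$-DP.*

*Proof.* The hashes do not depend on the data. Given the hashes and the earlier selections, the buckets of round $t$ are fixed disjoint sets. Adding a point changes at most one count, by 1, so each round is $(\epsilon/T)$-DP. ∎

**Theorem 2.** *The output of Algorithm 1 satisfies $\mathbb E\,D(\mathcal P)\le O(\log^qn)\,\mathsf{OPT}+O(k\log^2n/\epsilon)$.*

*Proof.* Let $a_t=\mathbb E|X\cap U_t|$ and $A=\sum_{t=1}^{T+1}w_t^q\,a_t$.

*The cost is controlled by $A$.* By Lemma 2(b), the probability that some $h_t$ agrees on two data points at distance at least $w_t$ is at most

$$Tn^2\,0.7^{6T}\le Tn^2\,8^{-T}\le n^2\,4^{-T}\le n^{-2}.$$

Outside this event, each data point in a cell from round $t$ is within $w_t$ of all the others in that cell, and hence of their mean. The same holds for the final cell with $t=T+1$, because $w_{T+1}=2$. Since $D(\mathcal P)\le4n$ always, we get $\mathbb E\,D(\mathcal P)\le A+4/n$.

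*The recurrence.* Let $\nu_t$ be the largest absolute value of the noise in round $t$. It is the maximum of $2^p$ independent exponential variables of mean $T/\epsilon$, so

$$\mathbb E\,\nu_t=\frac T\epsilon\sum_{j=1}^{2^p}\frac1j\le\frac{pT}\epsilon .$$

Extend $h_t(Z^*)$ to a set of exactly $k$ strings. The selected buckets have at least the total noisy count of the buckets of these strings. Their true total is therefore smaller by at most $2k\nu_t$, which gives

$$|X\cap U_{t+1}|\le\big|\{x\in X\cap U_t:\ h_t(x)\notin h_t(Z^*)\}\big|+2k\nu_t .$$

Let $f_t$ be the number of $x\in X$ with $\operatorname{dist}(x,Z^*)>w_t/(8p)$. By Lemma 2(a), every other point has $h_t(x)\notin h_t(Z^*)$ with probability at most $1/8$. As $h_t$ is independent of $U_t$,

$$a_{t+1}\le\frac{a_t}8+f_t+\frac{2kpT}\epsilon. \tag{2}$$

*Summing.* Multiply (2) by $w_{t+1}^q\le4w_t^q$ and sum over $t\le T$. Since $w_1^qa_1\le2/n$,

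$$A\le\frac2n+\frac A2+4\sum_{t\le T}w_t^qf_t+\frac{8kpT}\epsilon\sum_{t\le T}w_t^q .$$

A sum of distinct terms $w_t^q$ is at most twice its largest term. Thus $\sum_{t\le T}w_t^q\le2$, and

$$\sum_{t\le T}w_t^qf_t=\sum_{x\in X}\ \sum_{\substack{t\le T\\ w_t<8p\operatorname{dist}(x,Z^*)}}w_t^q\ \le\ 2(8p)^q\,\mathsf{OPT}.$$

Hence $A\le16(8p)^q\,\mathsf{OPT}+32kpT/\epsilon+4/n$. ∎

## 5. From Partition to Private Clustering

### 5.1. Clustering the Noisy Means

> **Algorithm 2** `cluster`$(X,\epsilon)$
>
> 1. Let $\mathcal P=$ `partition`$(X,\epsilon/3)$.
> 2. For each $Q\in\mathcal P$, draw $\xi_Q\sim\mathsf{Lap}(3/\epsilon)$ and $\eta_Q\sim\mathsf{Lap}(3\sqrt d/\epsilon)^d$, and set
>    - $\tilde m_Q=$ the integer in $[0,n]$ nearest to $m_Q+\xi_Q$;
>    - $\tilde S_Q=\sum_{x\in X\cap Q}x+\eta_Q$;
>    - $y_Q=$ a minimizer of $\|\tilde m_Q\,y-\tilde S_Q\|$ over $y\in\mathcal B$.
> 3. Let $Y$ contain $\tilde m_Q$ copies of each $y_Q$. Output the centers $Z$ that Lemma 1 gives for $Y$.

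The point $y_Q$ is the projection of $\tilde S_Q/\tilde m_Q$ onto $\mathcal B$, or the origin if $\tilde m_Q=0$. Also $|Y|\le n(kT+1)$, so the algorithm takes polynomial time.

**Theorem 3.** *Algorithm 2 is $\epsilon$-DP.*

*Proof.* Step 1 is $(\epsilon/3)$-DP. Given $\mathcal P$, adding a point changes one count by 1 and one sum by at most $\sqrt d$ in $\ell_1$ norm. So the noisy counts and the noisy sums cost $\epsilon/3$ each. Nothing else uses the data. ∎

**Theorem 4.** *The output of Algorithm 2 satisfies $\mathbb E\,\mathcal L_X(Z)\le O(\log^qn)\,\mathsf{OPT}+O\big(k(d+\log n)\log n/\epsilon\big)$.*

*Proof.* Fix a cell $Q$ and drop the subscript. Since $m$ is itself an integer in $[0,n]$, we have $|\tilde m-m|\le2|\xi|$. By the choice of $y$,

$$\|\tilde my-\tilde S\|\le\|\tilde m\mu-\tilde S\|\le2|\xi|+\|\eta\|.$$

The identity $m(y-\mu)=(m-\tilde m)y+(\tilde my-\tilde S)+\eta$ then gives

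$$m\|y-\mu\|\le4|\xi|+2\|\eta\|. \tag{3}$$

Let $M=\sum_Q\sum_{x\in X\cap Q}\|x-y_Q\|^q$. By (1), (3) and $\|y_Q-\mu_Q\|\le2$,

$$M\le2D(\mathcal P)+2\sum_Qm_Q\|y_Q-\mu_Q\|^q\le2D(\mathcal P)+\sum_Q\big(16|\xi_Q|+8\|\eta_Q\|\big). \tag{4}$$

We obtain $Y$ from $X$ by moving each point to its $y_Q$, and then adding or deleting at most $2\sum_Q|\xi_Q|$ points. For centers $C\subseteq\mathcal B$, each added or deleted point has loss at most 4. So (1) gives, with $\Delta=2M+16\sum_Q|\xi_Q|$,

$$\mathcal L_X(C)\le2\mathcal L_Y(C)+\Delta\qquad\text{and}\qquad\mathcal L_Y(C)\le2\mathcal L_X(C)+\Delta .$$

Apply the first inequality to $Z$, then Lemma 1, then the second inequality to $Z^*$:

$$\mathcal L_X(Z)\le2\rho\,\mathcal L_Y(Z^*)+\frac2n+\Delta\le4\rho\,\mathsf{OPT}+(2\rho+1)\Delta+\frac2n .$$

There are $kT+1$ cells, with $\mathbb E|\xi_Q|=3/\epsilon$ and $\mathbb E\|\eta_Q\|\le(\mathbb E\|\eta_Q\|^2)^{1/2}\le5d/\epsilon$. Hence $\mathbb E\Delta\le4\,\mathbb E D(\mathcal P)+O(kTd/\epsilon)$, and Theorem 2 completes the proof. ∎

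### 5.2. The Main Result

Standard repetition turns the bound in expectation into one with high probability.

**Corollary 1 (Main theorem).** *Let $q\in\{1,2\}$ and $\ell=\log(n/\delta)$. For data in a ball of radius $\Lambda$, an $\epsilon$-DP algorithm running in time $\mathsf{poly}(n,d,\log(1/\delta))$ outputs $k$ centers $Z$ that, with probability at least $1-\delta$, satisfy*

$$\mathcal L_X(Z)\le O(\log^qn)\,\mathsf{OPT}+O\!\left(\frac{k(d+\ell)\,\ell^2}{\epsilon}\,\Lambda^q\right).$$

*Proof.* Run Algorithm 2 independently $R=\lceil\log(2/\delta)\rceil$ times with parameter $\epsilon/(2R)$. Add $\mathsf{Lap}(8R/\epsilon)$ noise to the loss of each solution, and output the solution with the least noisy loss. Adding a point changes the vector of losses by at most $4R$ in $\ell_1$ norm, so the whole procedure is $\epsilon$-DP.

By Markov's inequality, with probability at least $1-2^{-R}\ge1-\delta/2$, some run has loss at most twice the bound of Theorem 4 for parameter $\epsilon/(2R)$. With probability at least $1-\delta/2$, all $R$ noise values have magnitude at most $(8R/\epsilon)\ln(2R/\delta)=O(\ell^2/\epsilon)$. Since $R=O(\ell)$, the claim follows. ∎

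## 6. Extensions

The main theorem is now proved. This section treats sparse data and then the explicit additive terms of Balcan et al.

### 6.1. High-Dimensional Sparse Data

Only the estimate of a cell's mean changes. We project onto an $\ell_1$ constraint, in the manner of Nikolov et al. (2013) and Ghazi et al. (2024).

**Corollary 2.** *Suppose every point has at most $s$ nonzero entries, each in $[-1,1]$. A polynomial-time $\epsilon$-DP algorithm has, with probability at least $1-\delta$, $k$-means loss at most $O(\log^2n)\,\mathsf{OPT}+O\big(ks^2\log(2d/\delta)\,\ell^2/\epsilon\big)$.*

*Proof.* Divide the data by $\sqrt s$. They then lie in the convex set $K=\{x\in\mathcal B:\|x\|_1\le\sqrt s\}$, so $\eta_Q\sim\mathsf{Lap}(3\sqrt s/\epsilon)^d$ suffices for privacy. Let $y_Q$ minimize $\|\tilde m_Qy-\tilde S_Q\|_\infty$ over $K$. For $\tilde m_Q>0$, it is found by soft-thresholding $\tilde S_Q/\tilde m_Q$ at the least level that lands in $K$.

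The proof of (3) now applies in the $\ell_\infty$ norm, so

$$m\|y-\mu\|^2\le\|y-\mu\|_1\cdot m\|y-\mu\|_\infty\le2\sqrt s\,\big(4|\xi|+2\|\eta\|_\infty\big).$$

The right side has expectation $O(s\log(2d)/\epsilon)$. Inserting this in the first inequality of (4) gives Theorem 4 with $s\log(2d)$ in place of $d$. The repetition in Corollary 1 then gives additive term

$$O\!\left(\frac{kR\,(s\log(2d)+\log n)\log n+\ell^2}{\epsilon}\right)=O\!\left(\frac{ks\log(2d/\delta)\,\ell^2}{\epsilon}\right).$$

Undoing the scaling multiplies it by $s$. ∎

### 6.2. The Explicit Additive Term

In this subsection $\epsilon\le1$ and $\delta\le1/2$. Corollary 1 of Balcan et al. states the additive term $O(\beta_0)$, where

$$\beta_0=\left(\frac{k^2}\epsilon+\frac d{\epsilon^2}\right)\ell^5 .$$

Our Corollary 1 gives this term whenever $d\le k\ell^3$ or $k\epsilon\le\ell^3$. No algorithm gives it for all parameters. This follows from the packing bound of Chaturvedi et al. (2020, Theorem 3.2), which we reprove in the form needed here.

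**Theorem 5.** *Let $2\le k\le n$ and $d\ge4\ln(8k)$. For every $\epsilon$-DP algorithm, there is a dataset of $n$ points in $\mathcal B$ with $\mathsf{OPT}=0$ on which the loss is at least $\min\{n,kd/\epsilon\}/256$ with probability at least $3/4$.*

*Proof.* Let $m=\lfloor\min\{n/k,\,d/(8\epsilon)\}\rfloor\ge1$. Draw $v_1,\dots,v_{k-1}$ independently and uniformly from $\{\pm1/\sqrt d\}^d$. Put $m$ data points at each $v_j$ and the rest at the origin.

Call $v_j$ *found* if some output center is within distance $1/2$ of it. For a fixed $z$, the condition $\|v_j-z\|\le1/2$ forces $z\ne0$ and $\langle v_j,z/\|z\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality this has probability at most $e^{-3d/8}$. Deleting the $m$ points placed at $v_j$ makes the output independent of $v_j$, and changes probabilities by a factor of at most $e^{\epsilon m}$. So $v_j$ is found with probability at most $ke^{\epsilon m-3d/8}\le ke^{-d/4}\le1/8$.

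By Markov's inequality, with probability at least $3/4$, at least half of the $v_j$ are not found. The loss is then at least $(k-1)m/8\ge\min\{n,kd/\epsilon\}/256$. By averaging, the same holds for some fixed choice of the $v_j$. ∎

Take $\epsilon=1$, $\delta=1/2$, $d=k^2$ and $n=k^3$. The loss must be $\Omega(k^3)$, whereas $\beta_0=O(k^2\log^5k)$. The same example refutes the additive term printed in their Theorem 12 for $k$-median. Scaled by $\sqrt d$, with $s=d$, it refutes the one in their Corollary 2 for sparse data. In all three statements, the term involving $d$ lacks a factor $k$. With that factor restored, all three follow from our Corollaries 1 and 2.

Finally, the logarithms multiplying $kd$ can be removed by the projection and lifting steps of Balcan et al.

**Theorem 6.** *A polynomial-time $\epsilon$-DP algorithm has, with probability at least $1-\delta$, $k$-means loss at most $O(\log^2n)\,\mathsf{OPT}+O\big(\min\{n,kd/\epsilon\}+k\ell^3/\epsilon\big)$.*

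*Proof.* We use the Johnson–Lindenstrauss lemma in its Gaussian form (Indyk & Motwani, 1998). A suitably scaled Gaussian matrix $G$ with $O(\ell)$ rows satisfies, with probability at least $1-\delta/3$,

$$\tfrac12\|x-x'\|\le\|Gx-Gx'\|\le\|x-x'\|\qquad\text{for all }x,x'\in X\cup\{0\}.$$

Let $F(x)$ be the projection of $Gx$ onto the unit ball. On this event, $F(x)=Gx$ for all $x\in X$.

Apply Corollary 1 to $F(X)$ with parameters $\epsilon/2$ and $\delta/3$, obtaining centers $Z'$. Let $\mathcal P$ partition $\mathcal B$ into $k$ cells according to the center nearest to $F(x)$. The cost of $m$ points about their mean is $\frac1{2m}\sum_{x,x'}\|x-x'\|^2$. So, when both steps succeed, the optimum for $F(X)$ is at most $\mathsf{OPT}$, and

$$D(\mathcal P)\le4\mathcal L_{F(X)}(Z')\le O(\log^2n)\,\mathsf{OPT}+O(k\ell^3/\epsilon).$$

Output the $k$ points $y_Q$ from step 2 of Algorithm 2, but draw $\zeta_Q=(\xi_Q,\eta_Q)\in\mathbb R^{d+1}$ with density proportional to $e^{-\epsilon\|\zeta\|/4}$ (Hardt & Talwar, 2010). Adding a point moves one pair (count, sum) by at most 2 in Euclidean norm, so this step is $(\epsilon/2)$-DP.

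Rescaling the density shows that $\mathbb E\,e^{\epsilon\|\zeta_Q\|/8}=2^{d+1}$. By Markov's inequality, with probability at least $1-\delta/3$,

$$\sum_Q\|\zeta_Q\|\le\frac8\epsilon\Big(k(d+1)+\ln\frac3\delta\Big).$$

By (4), the loss is at most $2D(\mathcal P)+24\sum_Q\|\zeta_Q\|$. It is also at most $4n$. ∎

If $k=1$ or $d<4\ln(8k)$, then $kd/\epsilon=O(\beta_0)$. Otherwise, Theorem 5 forces every private algorithm to pay $\Omega(\min\{n,kd/\epsilon\})$. Theorem 6 therefore attains $O(\beta_0)$ at all parameter values where any $\epsilon$-DP algorithm does.

## 7. Conclusions

Private clustering in high dimensions with a polylogarithmic approximation factor follows from $O(\log n)$ noisy histograms, one round of noisy means, and the recurrence (2). The resulting bounds improve on those of Balcan et al. for $k$-means, $k$-median and sparse data, and the general additive term is optimal up to logarithms in the range of Theorem 5. We have not tried to optimize the constants or the exponent in the running time.

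## Appendix: Proof of Lemma 1

This is single-swap local search, analyzed as in Gupta & Tangwongsan (2008). Assume $Y\ne\varnothing$ and write $\mathcal L=\mathcal L_Y$. Start from any $k$-tuple $Z=(z_1,\dots,z_k)$ of points of $Y$, and repeatedly make the best replacement of one entry by a point of $Y$.

Let $O=(o_1,\dots,o_k)$ be the best $k$-tuple from $Y$. Moving a center to its nearest point of $Y$ at most doubles its distance to each $y\in Y$. Hence $\mathcal L(O)\le4\mathcal L(Z')$ for every set $Z'$ of $k$ centers.

Let $z_{\phi(j)}$ be an entry of $Z$ nearest to $o_j$. If $j$ is the only preimage of $\phi(j)$, set $\psi(j)=\phi(j)$. The remaining $r$ indices have at most $r/2$ images, so at least $r/2$ indices have no preimage. Let $\psi$ send the remaining indices to these, at most two to each. Then $\psi(j)\ne\phi(i)$ whenever $i\ne j$.

Consider the $k$ swaps that replace $z_{\psi(j)}$ by $o_j$. For $y\in Y$, fix a nearest entry of $Z$, at distance $a$, and a nearest entry $o_i$ of $O$, at distance $b$. In swap $i$, assign $y$ to $o_i$. At most two other swaps remove the entry serving $y$. In those, assign $y$ to $z_{\phi(i)}$, which remains and is at distance at most $b+(b+a)$. Over all $k$ swaps, the loss of $y$ changes in total by at most

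$$b^q-a^q+2\big((a+2b)^q-a^q\big)\le41b^q-a^q/2 ,$$

where for $q=2$ we used $8ab\le a^2/2+32b^2$. So the best swap yields a tuple $Z^+$ with

$$\mathcal L(Z^+)-82\mathcal L(O)\le\Big(1-\frac1{2k}\Big)\big(\mathcal L(Z)-82\mathcal L(O)\big).$$

The initial loss is at most $4|Y|$. After $\lceil2k\ln(4n|Y|)\rceil$ steps, the lemma holds with $\rho=328$. ∎
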